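# A Short Proof for Submodular Maximization in the Presence of Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that picks $k$ of $n$ items often scores its selection by a sum of concave functions, one per category. It may see the items' utilities only after an unknown, group-dependent distortion. A theorem of Mehrotra and Vishnoi states that, with disjoint categories, random groups, and one undistorted group, an efficient algorithm still obtains a $1-\varepsilon$ fraction of the optimal true utility once $k$ is large. We derive this theorem from a single sampling lemma. The square root of the sum of the $x$ largest utilities is an $L^2$ norm, so the triangle inequality controls the sampling error for all $x$ at once. The proof lowers the required size of $k$. It also covers small categories, for which the original algorithm needs a one-line repair. Finally, we reprove the accompanying negative result on fairness constraints with one instance that works for all the constraints simultaneously.

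## 1 Introduction

Playlists, news feeds, and pages of search results are small subsets of a large catalogue. Their value shows diminishing returns: the tenth item on a topic is worth less than the first. A common model gives item $i$ a utility $W_{ij}\ge 0$ for each of $m$ attributes and scores a set $S$ by

$$F(S)=\sum_{j=1}^m g_j\Big(\sum_{i\in S}W_{ij}\Big), \tag{1}$$

where each $g_j$ is concave and nondecreasing. The benchmark is $\mathrm{OPT}=\max_{|S|\le k}F(S)$.

**Biased inputs.** Utilities estimated from human feedback can be skewed against some groups of items. Mehrotra and Vishnoi [MV23] model this by splitting the items at random into groups and passing each group's utilities through an unknown increasing function. The platform sees only the resulting matrix $\widehat W$, but its selection is judged by the *latent* utility $F$.

**Related work.** For linear objectives, requiring each group to be represented can raise the latent utility [KR18], and proportional representation can make it nearly optimal [CMV20, MPV22]. For the objectives (1), such requirements can lose almost all of the utility [MV23, Theorem 4.1].

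The main theorem of that paper [MV23, Theorem 4.3] offers a remedy. Its algorithm learns a budget for each category from an undistorted group, and then divides each budget proportionally among the groups. The analysis has five lemmas, four of them probabilistic. It constructs an auxiliary near-optimal set and takes a union bound over up to $(k+1)^m$ candidate sets. We know of no other proof.

> *Does one property of a random partition explain both parts of this algorithm?*

**Our contributions.** We identify such a property (Lemma 5.1) and deduce the main theorem from it by a short deterministic argument (Theorem 4.2). Hoeffding's inequality is the only result we import. The sufficient size of $k$ improves from $\widetilde O(m^8\tau^{-4}\gamma^{-10}\varepsilon^{-4})$ to

$$\widetilde O\big(\tau^{-4}\gamma^{-6}\varepsilon^{-4}+m^2\gamma^{-2}\varepsilon^{-2}\big).$$

Here the nonzero utilities lie in $[\tau,1/\tau]$, and each group holds at least a $\gamma$ fraction of the items.

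The algorithm is that of [MV23] with a repaired initialization; Remark 4.3 shows that a repair is necessary. We also replace the four cases in the proof of their negative result by one construction (Theorem 4.1).

## 2 Other related work

**Learning an allocation from a sample.** Solving a rescaled problem on a random sample is a standard method in online allocation [DH09]. Chen and Wang [CW13] apply it to concave returns, using duality and a union bound over allocations.

The closest technique to ours is in the work of Dütting, Feldman, and Molina on prophet inequalities [DFM26, Section 3.2]. They express the value of a budget through the standard threshold integral that appears below as (4), and they give every agent a baseline budget. They obtain a constant-factor guarantee by approximating the tail probabilities at all thresholds simultaneously. We bound only an average over thresholds, after taking square roots.

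**Classical tools.** Taking square roots to stabilize the variance of counts is an old statistical device [Bar36]. The optimality of greedy allocation for separable concave objectives is also classical [Fox66]; we include its short proof.

**Other models of bias.** Boehmer et al. [BCHMV23] study representation constraints when the inputs are biased rankings. Their family of objectives is incomparable with (1).

## 3 Model

We use the model of [MV23]. Fix $1\le k\le n$, a matrix $W\in\mathbb R_{\ge0}^{n\times m}$, and concave nondecreasing functions $g_1,\dots,g_m:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. These determine $F$ and $\mathrm{OPT}$.

**Definition 3.1 (Groups and bias).** The groups $G_1,\dots,G_p$ form a uniformly random partition of $[n]$ with prescribed sizes $|G_\ell|=\gamma_\ell n$. For $i\in G_\ell$, the observed utilities are $\widehat W_{ij}=\phi_\ell(W_{ij})$, where $\phi_\ell:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is unknown and strictly increasing. We write $\widehat F$ for (1) with $\widehat W$ in place of $W$.

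**Assumption 1 (Disjoint categories).** The categories $C_j=\{i:W_{ij}>0\}$ are pairwise disjoint.

For $i\in C_j$, call $w_i=W_{ij}$ the *weight* of $i$, and let $w(A)=\sum_{i\in A}w_i$. Each set $C_j\cap G_\ell$ is a *cell*. Within a cell, sorting by observed utility also sorts by weight.

As in [MV23], an algorithm receives $\widehat W$, $k$, the groups, the categories, and evaluation oracles for the $g_j$. All probabilities refer to the random partition.

## 4 Theoretical results

### 4.1 One instance defeats every group quota

Let $p=2$. For $u,v\in\mathbb R_{\ge0}^2$, let $S_{uv}$ be any maximizer of $\widehat F(S)$ subject to $|S|\le k$ and $|S\cap G_\ell|\le(u_\ell+v_\ell\gamma_\ell)k$ for $\ell=1,2$.

**Theorem 4.1 (Group quotas can lose almost all latent utility).** *Let $0<\varepsilon<1$ and $c=\varepsilon/11$. Set*

$$g_1(x)=x,\qquad g_2(x)=c\sqrt x,\qquad \phi_1(x)=x,\qquad \phi_2(x)=c^8x.$$

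*For each $n$ there is an $n\times2$ matrix $W$ satisfying Assumption 1 with the following property. If $1\le k\le n/8$ and $\gamma_1\le c^{18}$, then*

$$\Pr\big[F(S_{uv})\le\varepsilon\cdot\mathrm{OPT}\ \text{ for all }u,v\big]\ge1-\varepsilon.$$

This implies [MV23, Theorem 4.1], where the instance may depend on $u$ and $v$. The proof is in Section 5.1.

### 4.2 Learned budgets recover near-optimal latent utility

The algorithm has an integer parameter $s\ge1$, with default value $\lceil\sqrt k\rceil$. In its description, "the first $a$ items" of a cell means the whole cell if it has fewer than $a$ items.

> **Algorithm 1** (after [MV23])
>
> 1. Set $S=\emptyset$. If $ms>\gamma_1k$, go to Step 6. Otherwise, sort each nonempty cell by decreasing observed utility.
>
> *Part 1: Learn the budgets from $G_1$.*
>
> 2. Let $h_j(a)=g_j(t_j(a)/\gamma_1)$, where $t_j(a)$ is the sum of $\widehat W_{ij}$ over the first $a$ items of $C_j\cap G_1$.
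> 3. Set $a_j=s$ for all $j$.
> 4. While $\sum_ja_j<\lfloor\gamma_1k\rfloor$, add $1$ to an $a_j$ that maximizes $h_j(a_j+1)-h_j(a_j)$. Then set $k_j=a_j/\gamma_1$ for all $j$.
>
> *Part 2: Divide the budgets among the groups.*
>
> 5. Add to $S$ the first $\lfloor\gamma_\ell k_j\rfloor$ items of each nonempty cell $C_j\cap G_\ell$.
> 6. Choose integers $n_\ell\in\{\lfloor\gamma_\ell k\rfloor,\lceil\gamma_\ell k\rceil\}$ with sum $k$. Add arbitrary items until $|S\cap G_\ell|=n_\ell$ for all $\ell$. Return $S$.

**Theorem 4.2 (Main theorem).** *Suppose that Assumption 1 holds and $\phi_1$ is the identity. Let $\tau,\gamma\in(0,1]$ be such that all nonzero entries of $W$ lie in $[\tau,1/\tau]$ and $\gamma_\ell\ge\gamma$ for all $\ell$.*

*Algorithm 1 uses $O(k)$ oracle calls and $O(n\log n)$ further operations. Its output satisfies $|S|=k$ and $\big||S\cap G_\ell|-\gamma_\ell k\big|<1$ for all $\ell$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

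$$F(S)\ge\left(1-7\sqrt{\frac{\ln(3mp/\delta)}{\tau^2\gamma^3s}}-\frac{ms}{\gamma k}\right)\mathrm{OPT}. \tag{2}$$

*In particular, for $s=\lceil\sqrt k\rceil$ and any $\varepsilon\in(0,1)$, we have $\Pr[F(S)\ge(1-\varepsilon)\mathrm{OPT}]\ge1-\varepsilon$ whenever*

$$k\ge k_0:=\max\left\{\frac{196\ln(3m/(\gamma\varepsilon))}{\tau^2\gamma^3\varepsilon^2},\ \frac{4m}{\gamma\varepsilon}\right\}^2. \tag{3}$$

The proof is in Section 5.2. The algorithm does not need to know $\varepsilon$, $\delta$, or $\tau$. Choosing $s=\lceil(k/m)^{2/3}\rceil$ instead makes the loss in (2) decay as $k^{-1/3}$ rather than $k^{-1/4}$.

Outside $G_1$, the algorithm uses only the order within each cell. Hence the theorem also holds when the bias functions of $G_2,\dots,G_p$ depend on the attribute.

**Remark 4.3 (The repair).** The rescaling by $1/\gamma_1$ in Step 4 follows the analysis in [MV23, Section 6.2.1]; their pseudocode omits it. Apart from rounding, ties, and padding, our only change is in Step 3, where [MV23] start from $\min\{\sqrt k,|C_j\cap G_1|\}$. That rule gives no budget to a category that misses $G_1$, and the guarantee can then fail.

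For example, take two equal groups, no bias, and unit weights. Let $C_1=\{1\}$ and $C_2=[n]\setminus\{1\}$, with $g_1(x)=x$ and $g_2(x)=x/(1+x)$. With probability $1/2$, item $1$ lies in $G_2$, and the original rule never selects it. The output then has value below $1$, while $\mathrm{OPT}=2-1/k$.

The two initializations agree, up to rounding, whenever every $C_j\cap G_1$ has at least $\sqrt k$ items.

### 4.3 Proof overviews

**Theorem 4.1.** We use a valuable linear category and a nearly worthless square-root category. Weights decay within both, so the rare group $G_1$ contributes little under any quota. The bias keeps the observed total of the second category near zero, where the square root is steep. That category therefore displaces almost all of the valuable items of $G_2$.

**Theorem 4.2.** The budgets depend on $G_1$, so concentration for a fixed set does not suffice. Instead, consider the curve $P_j(x)$ giving the total weight of the best $x$ items of $C_j$. Each group supplies a rescaled estimate of this curve, and we show that every estimate is accurate at all $x$ at once. Accuracy for $G_1$ justifies Part 1, and accuracy for all groups justifies Part 2. Small categories need no estimate, because they are selected in full.

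## 5 Proofs

We use two elementary facts. First, for a subset $A$ of a category and real $x\ge0$, define

$$N_A(\theta)=|\{i\in A:w_i>\theta\}|,\qquad T(A,x)=\int_0^\infty\min\{x,N_A(\theta)\}\,d\theta. \tag{4}$$

The function $T(A,\cdot)$ is concave and nondecreasing. For integer $x$, it is the total weight of the $\min\{x,|A|\}$ heaviest items of $A$, since exactly $\min\{x,N_A(\theta)\}$ of those items weigh more than $\theta$.

Second, if $h:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is concave and nondecreasing and $\lambda\in[0,1]$, then

$$y\ge\lambda x\quad\Longrightarrow\quad h(y)\ge\lambda h(x)+(1-\lambda)h(0)\ge\lambda h(x). \tag{5}$$

### 5.1 Proof of Theorem 4.1

Write $\beta=c^8$. Split $[n]$ into categories $C_1,C_2$ of sizes $\lceil n/2\rceil,\lfloor n/2\rfloor\ge4k$. Give the $r$-th item of $C_1$ weight $r^{-3/4}$, and the $r$-th item of $C_2$ weight $r^{-1/2}$. The first $k$ items of $C_1$ show that $\mathrm{OPT}\ge k^{1/4}$. We will use the bounds $\sum_{r\le R}r^{-3/4}\le4R^{1/4}$ and $\sum_{r\le R}r^{-1/2}\le2\sqrt R$.

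**Step 1: $G_1$ contributes little.** We have $N_{C_1}(\theta)\le\theta^{-4/3}$ and $N_{C_2}(\theta)\le\theta^{-2}$. By (4) and Jensen's inequality,

$$\mathbb E\,T(C_1\cap G_1,k)\le\int_0^\infty\min\{k,\gamma_1\theta^{-4/3}\}\,d\theta=4\gamma_1^{3/4}k^{1/4},$$

$$\mathbb E\,T(C_2\cap G_1,k)\le\int_0^\infty\min\{k,\gamma_1\theta^{-2}\}\,d\theta=2\sqrt{\gamma_1k}.$$

By Markov's inequality, except with probability at most $4c^{25/2}+c<\varepsilon$,

$$T(C_1\cap G_1,k)\le ck^{1/4}\qquad\text{and}\qquad T(C_2\cap G_1,k)\le2\beta\sqrt k. \tag{6}$$

Assume (6), fix any $u,v$, and let $S=S_{uv}$.

**Step 2: An exchange within $G_2$.** Every set of at most $k$ items has observed total at most $2\beta\sqrt k+\beta\cdot2\sqrt k$ on the second attribute. On $(0,4\beta\sqrt k]$, the slope of $g_2$ is at least $1/(4c^3k^{1/4})$.

The first $4k$ items of $C_2$ each weigh at least $1/(2\sqrt k)$. Since $\beta<1/4$, (6) implies that fewer than $k$ of them lie in $G_1$. So one of them, say $i$, lies in $G_2\setminus S$.

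Suppose the $r$-th item of $C_1$ lies in $S\cap G_2$. Replacing it by $i$ preserves the constraints and changes $\widehat F$ by at least

$$\frac{\beta}{8c^3k^{3/4}}-\frac{\beta}{r^{3/4}}.$$

Optimality of $S$ forces $r\le16c^4k$. Hence $w(S\cap C_1\cap G_2)\le8ck^{1/4}$, and

$$F(S)\le ck^{1/4}+8ck^{1/4}+c\,(2\sqrt k)^{1/2}\le11ck^{1/4}\le\varepsilon\cdot\mathrm{OPT}.\qquad\blacksquare$$

### 5.2 Proof of Theorem 4.2

Let $L=\ln(3mp/\delta)$. Define the curve of category $j$, and its estimate from group $\ell$, by

$$P_j(x)=T(C_j,x),\qquad P_{j\ell}(x)=\frac{T(C_j\cap G_\ell,\gamma_\ell x)}{\gamma_\ell}.$$

#### 5.2.1 The sampling lemma

We use Hoeffding's inequality for sampling without replacement [Hoe63, Theorem 1 and Section 6]. For a fixed nonempty $A\subseteq[n]$ and $t>0$, the hypergeometric variable $|A\cap G_\ell|$ satisfies

$$\Pr\Big[\big||A\cap G_\ell|-\gamma_\ell|A|\big|\ge t\Big]\le2e^{-2t^2/|A|}. \tag{7}$$

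**Lemma 5.1.** *With probability at least $1-\delta$, for all $j$, all $\ell$, and all $x\ge0$,*

$$\Big(\sqrt{P_{j\ell}(x)}-\sqrt{P_j(x)}\Big)^2\le\frac{L}{\tau\gamma^2}.$$

*Proof.* Fix $j$ and $\ell$, and consider the following functions of $\theta$:

$$N=N_{C_j},\qquad M=N_{C_j\cap G_\ell}/\gamma_\ell,\qquad Y=(\sqrt M-\sqrt N)^2.$$

All three vanish for $\theta\ge1/\tau$. By (4), $\sqrt{P_j(x)}$ and $\sqrt{P_{j\ell}(x)}$ are the $L^2(d\theta)$ norms of $\min\{\sqrt x,\sqrt N\}$ and $\min\{\sqrt x,\sqrt M\}$. These two functions differ pointwise by at most $\sqrt Y$. The triangle inequality therefore gives, for every $x$,

$$\Big(\sqrt{P_{j\ell}(x)}-\sqrt{P_j(x)}\Big)^2\le Z:=\int_0^{1/\tau}Y(\theta)\,d\theta.$$

It remains to bound $Z$, which does not depend on $x$. Fix $\theta$. If $N=0$, then $Y=0$; otherwise $Y\le(M-N)^2/N$. So (7), applied to $A=\{i\in C_j:w_i>\theta\}$, gives $\Pr[\gamma^2Y>z]\le2e^{-2z}$. Thus

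$$\mathbb E\,e^{\gamma^2Y(\theta)}\le1+\int_0^\infty e^z\cdot2e^{-2z}\,dz=3.$$

Since $\tau Z$ is the average of $Y$ over $[0,1/\tau]$, Jensen's inequality gives $\mathbb E\,e^{\tau\gamma^2Z}\le3$. By Markov's inequality, $\Pr[\tau\gamma^2Z>L]\le3e^{-L}=\delta/(mp)$. A union bound over the $mp$ cells finishes the proof. $\blacksquare$

#### 5.2.2 Proof of Theorem 4.2 using Lemma 5.1

Let

$$\eta=\sqrt{\frac{L}{\tau^2\gamma^3s}},\qquad\lambda=1-\frac{ms}{\gamma_1k}.$$

In proving (2), we may assume $\eta<1$ and $\lambda>0$, since the bound is otherwise trivial. Fix a partition for which the conclusion of Lemma 5.1 holds. The rest of the argument is deterministic.

Call a category $j$ *large* if $|C_j|>\gamma s$, and *small* otherwise. For large $j$ and $x\ge s$, we have $P_j(x)\ge\tau\min\{x,|C_j|\}\ge\tau\gamma s$. The bound in Lemma 5.1 is then at most $\eta^2P_j(x)$, so

$$(1-\eta)^2P_j(x)\le P_{j\ell}(x)\le(1+\eta)^2P_j(x)\qquad\text{for all }\ell. \tag{8}$$

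Put $Q_j=P_{j1}$ for large $j$, and $Q_j=P_j$ for small $j$. Call a vector $(x_1,\dots,x_m)$ *admissible* if $\sum_jx_j\le k$ and each $\gamma_1x_j$ is an integer that is at least $s$. In particular, admissible vectors have $x_j\ge s$.

**Step 1: The budgets $(k_j)$ maximize $\sum_jg_j(Q_j(x_j))$ over admissible vectors.** Since $\phi_1$ is the identity, $h_j(a)=g_j(P_{j1}(a/\gamma_1))$. This function is concave and nondecreasing, so its successive increments are nonnegative and nonincreasing.

Starting from $(s,\dots,s)$, the greedy loop therefore collects the $\lfloor\gamma_1k\rfloor-ms$ largest of all remaining increments. Any admissible vector collects at most that many increments. Hence $(k_j)$ is admissible and maximizes $\sum_jg_j(P_{j1}(x_j))$.

For small $j$, both $P_{j1}(x_j)$ and $P_j(x_j)$ are constant over admissible vectors, because $\gamma_1x_j\ge s\ge|C_j|$. Replacing one by the other does not change the maximizers.

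**Step 2: The output nearly achieves the predicted weights.** We claim that, for all $j$,

$$w(S\cap C_j)\ge(1-\eta)^5Q_j(k_j). \tag{9}$$

Note that $\gamma_\ell k_j\ge\gamma s$. If $j$ is small, then $\lfloor\gamma_\ell k_j\rfloor\ge|C_j|$ for every $\ell$. So $C_j\subseteq S$, and (9) holds.

Now let $j$ be large. Since $L\ge1$, we have $\gamma s\ge\eta^{-2}\ge\eta^{-1}$, and so $\lfloor\gamma_\ell k_j\rfloor\ge(1-\eta)\gamma_\ell k_j$. The algorithm takes the heaviest items of each cell. Therefore

$$
\begin{aligned}
w(S\cap C_j)&\ge\sum_\ell T(C_j\cap G_\ell,\lfloor\gamma_\ell k_j\rfloor)\\
&\ge(1-\eta)\sum_\ell\gamma_\ell P_{j\ell}(k_j)&&\text{(by (5))}\\
&\ge(1-\eta)^3P_j(k_j)&&\text{(by (8) and }\textstyle\sum_\ell\gamma_\ell=1)\\
&\ge(1-\eta)^5Q_j(k_j)&&\text{(by (8) and }\tfrac1{1+\eta}\ge1-\eta).
\end{aligned}
$$

**Step 3: Some admissible vector is nearly optimal.** Let $S^\star$ attain $\mathrm{OPT}$, let $k_j^\star=|S^\star\cap C_j|$, and set

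$$x_j=\frac{s+\lfloor\lambda\gamma_1k_j^\star\rfloor}{\gamma_1}.$$

This vector is admissible, since $\sum_jx_j\le ms/\gamma_1+\lambda k=k$. Also $x_j\ge\lambda k_j^\star$, since $s\ge1$. Using (8) for large $j$, or $Q_j=P_j$ for small $j$, and then (5), we get

$$Q_j(x_j)\ge(1-\eta)^2P_j(x_j)\ge(1-\eta)^2\lambda P_j(k_j^\star)\ge(1-\eta)^2\lambda\,w(S^\star\cap C_j). \tag{10}$$

**Step 4: Combining the bounds.** By (5), the factors in (9) and (10) pass through each $g_j$. Together with Step 1, this gives

$$F(S)\ge(1-\eta)^5\sum_jg_j(Q_j(k_j))\ge(1-\eta)^5\sum_jg_j(Q_j(x_j))\ge(1-\eta)^7\lambda\cdot\mathrm{OPT}.$$

Since $(1-\eta)^7\lambda\ge1-7\eta-ms/(\gamma k)$, this proves (2).

For the last assertion of the theorem, take $\delta=\varepsilon$ and use $p\le1/\gamma$ and $\sqrt k\le s\le2\sqrt k$. Under (3), each of the two losses in (2) is at most $\varepsilon/2$.

**Size and running time.** Before padding, $S$ is either empty or has at most $\gamma_\ell\sum_jk_j\le\gamma_\ell k$ items from each $G_\ell$. Also $\lceil\gamma_\ell k\rceil\le|G_\ell|$. So the padding is always possible and gives the stated counts.

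Sorting and computing prefix sums take $O(n\log n)$ operations. The greedy loop runs only if $m\le k$, and it has at most $k$ iterations. With the current increments kept in a heap, it uses $O(k)$ oracle calls and $O(k\log k)$ operations. $\blacksquare$

## 6 Limitations and conclusion

Both parts of the algorithm rest on the same fact: each random group, after rescaling, reproduces the entire curve $P_j$ of every large category. Taking square roots reduces this uniform statement to a bound on one random variable per cell.

The proof keeps the modeling assumptions of [MV23]. It uses disjointness to describe a solution by one budget per category, so it does not cover overlapping categories. We do not claim that the rate $k^{-1/3}$ or the powers of $\gamma$ are optimal. Finally, the weights in Theorem 4.1 span a range that grows with $n$, so that instance does not have a fixed $\tau$. The negative result of [MV23] places no condition on $\tau$ either.
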